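# INFORMATION CAPACITY OF CHAIN GRAPH MARKOV MODELS: A MINIMUM CUT UNDER THE AMP PROPERTY, UNDECIDABLE UNDER THE LWF PROPERTY

Claude

*Autonomous unpublished manuscript*

The completeness theorems for graphical Markov models determine when a graph forces a conditional mutual information $I(A;B\mid S)$ to vanish. This paper asks how large the graph allows it to be. The *capacity* of $(A,B,S)$ is the upper limit, as $q\to\infty$, of the largest value of $I(A;B\mid S)/\log q$ over Markov distributions with at most $q$ states per variable, zero probabilities being permitted. We treat all four block-recursive Markov properties for chain graphs and find that the answer is governed by the interpretation of missing arrows. Under the Andersson–Madigan–Perlman (AMP) and multivariate regression properties, the capacity is a minimum cut and is attained for every $q\ge2$. Under the Lauritzen–Wermuth–Frydenberg (LWF) property and the dual of the AMP property, capacities encode the closed cone of entropy vectors of any number of random variables. By a theorem of Yashfe, it is therefore undecidable whether such a capacity equals a given integer, even if $S=\emptyset$ and the graph has three chain components, all chordal. Under these two properties there is also a single graph for which no finite list of bounds $I(A;B)\le\sum\lambda_vH(X_v)$ is complete.

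*Key words and phrases.* Chain graph, AMP model, LWF model, completeness, mutual information, minimum cut, almost entropic vector, undecidability.

**1. Introduction.** A graphical Markov model is useful because properties of its distributions can be read from its graph. For conditional independence (CI) it is known exactly how to do this. Geiger and Pearl (1988) proved that d-separation is complete for acyclic directed graphs (ADG). For chain graphs (CG), Studený and Bouckaert (1998) proved that c-separation is complete under the LWF Markov property. Levitz, Perlman and Madigan [LPM] (2001) did the same for p-separation under the alternative property of Andersson, Madigan and Perlman [AMP] (2001).

[LPM] emphasized that p-separation is the simpler of the two CG criteria. At the level of CI this is a matter of convenience, since both criteria are complete and both can be checked by an algorithm. We show that the difference becomes fundamental when one asks *how much* dependence a graph permits.

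Each completeness theorem decides whether the supremum of $I(A;B\mid S)$ over the model is zero. We study its value when the numbers of states are bounded. The variables outside $A\cup B\cup S$ may be hidden, so a bound on this supremum is a constraint on the observed margin.

Drton (2009) arranged the CG Markov properties into four types, according to two readings of a missing line and two readings of a missing arrow. Our results cover all four.

*Table 1: Capacity under the four Markov properties.*

| Missing arrows are read | Concentration lines | Covariance lines | Capacity |
|---|---|---|---|
| without conditioning on neighbors | II (AMP) | IV (multivariate regression) | a minimum cut |
| conditionally on neighbors | I (LWF) | III | equality with a given integer is undecidable |

The properties are reviewed in Section 2. The first row of Table 1, which is the easier one, is Theorem 3.1. Our main result is Theorem 4.1: for types I and III, deciding whether an integer vector is a limit of entropy vectors reduces to a question about one capacity. Undecidability, and the absence of a finite complete list of bounds, are deduced in Section 5. The Appendix collects terminology and standard facts.

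Bounds on mutual information by the entropies of bottleneck variables in an ADG were obtained by Finkelstein *et al* (2021) from the e-separation criterion of Evans (2012). The network in Section 3 is essentially that of Sullivant, Talaska and Draisma (2010), whose trek separation theorem computes ranks in Gaussian models. Our extremal distribution there extends the single-trail construction of [LPM]. It can be viewed as a two-receiver multicast code in the sense of Ahlswede *et al* (2000).

Section 4 draws on three ideas from network coding. Chan and Grant (2008) represented entropy vectors by networks with many demands. El Rouayheb, Sprintson and Georghiades (2010) concentrated the coding in one broadcast variable. Kamath *et al* (2018) used one communication session to impose many demands on another. Related undecidability results are due to Kühne and Yashfe (2022), Li (2023) and Yashfe (2025). In those problems the demands are part of the input. Here only one mutual information is maximized, and every demand must be forced by the Markov property. Theorem 3.1 shows that this is impossible for ADGs and for undirected graphs. The LWF combination of the two makes it possible.

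**2. The four Markov properties and their capacities.** Throughout, $G\equiv(V,E)$ is a CG and $A,B,S\subseteq V$ are disjoint, with $A,B\ne\emptyset$. All random variables take finitely many values. We identify $U\subseteq V$ with the subvector $X_U$ and write unions by juxtaposition.

Consider the following conditions, each required for every chain component $\tau$ and every $\sigma\subseteq\tau$. Here $\bar\sigma:=\tau\setminus(\sigma\cup\mathrm{nb}(\sigma))$.

- (C1) $\tau\perp\!\!\!\perp \mathrm{nd}_{\mathcal D}(\tau)\setminus\mathrm{pa}_{\mathcal D}(\tau)\mid\mathrm{pa}_{\mathcal D}(\tau)$.
- (C2a) $\sigma\perp\!\!\!\perp\bar\sigma\mid\mathrm{pa}_{\mathcal D}(\tau)\cup\mathrm{nb}(\sigma)$.
- (C2b) $\sigma\perp\!\!\!\perp\bar\sigma\mid\mathrm{pa}_{\mathcal D}(\tau)$.
- (C3a) $\sigma\perp\!\!\!\perp\mathrm{pa}_{\mathcal D}(\tau)\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)\cup\mathrm{nb}(\sigma)$.
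- (C3b) $\sigma\perp\!\!\!\perp\mathrm{pa}_{\mathcal D}(\tau)\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)$.

DEFINITION 2.1 (Drton (2009)). *A distribution satisfying (C1) is of **type I** for $G$ if it satisfies (C2a) and (C3a), of **type II** if it satisfies (C2a) and (C3b), of **type III** if it satisfies (C2b) and (C3a), and of **type IV** if it satisfies (C2b) and (C3b).*

Types I and II are the block-recursive forms of the LWF and AMP properties. Positivity is not assumed.

DEFINITION 2.2. *Let $c\equiv(c_v\mid v\in V)$ be positive integer weights and let $T$ be a type. For an integer $q\ge2$, set*
$$K_T(q;c):=\sup\ I(A;B\mid S)/\log q,$$
*the supremum being over distributions of type $T$ in which each $X_v$ has at most $q^{c_v}$ states. The **capacity** of $(A,B,S)$ is*
$$\kappa_T(c):=\limsup_{q\to\infty}K_T(q;c).$$

We write $c(U):=\sum_{v\in U}c_v$. Weights can always be removed. Let $G^c$ be the CG obtained by replacing each $v$ by $c_v$ *twins*, which are joined to one another by lines and inherit all edges of $v$.

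LEMMA 2.1. *A distribution is of type $T$ for $G^c$ if and only if, with the twins of each vertex regarded as one variable, it is of type $T$ for $G$.*

PROOF. The chain components of the two graphs correspond, so (C1) is the same for both. The other conditions for $G$ are the conditions for $G^c$ in which $\sigma$ is a union of classes of twins. The condition for any other $\sigma$ follows from that for the smallest such union containing it, by weak union for (C2a) and (C3a), and by decomposition for (C2b) and (C3b). □

EXAMPLE 2.1. Let $G$ be $p\to b-a\leftarrow r$ with unit weights, and let $A=\{r,a\}$, $B=\{p,b\}$, $S=\emptyset$. Theorem 3.1 will give $\kappa_{II}=1$. Now let $p,r$ be independent and uniform on $\{0,\dots,\lfloor q/2\rfloor-1\}$, and put $a=b=p+r$. This distribution is of type I, because its kernel is the limit as $\theta\to\infty$ of kernels proportional to
$$\exp\{-\theta(a-r)^2+2\theta bp-\theta^2\,1(a\ne b)\}.$$
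Both $A$ and $B$ determine $(p,r)$, so $\kappa_I=2$. Thus an LWF line can carry information in both directions at once. Section 4 exploits this. □

**3. A complete cut criterion for types II and IV.** For $T\in\{II,IV\}$, define a digraph $\mathcal N_T$ with three nodes $v^\uparrow,v^\circ,v^\downarrow$, called *gates*, for each $v\in V$. Its arcs are:

- $v^\uparrow\to v^\circ\to v^\downarrow$ for each vertex $v$;
- $v^\uparrow\to u^\uparrow$ and $u^\downarrow\to v^\downarrow$ for each arrow $u\to v$;
- for each ordered pair $(u,v)$ joined by a line, $u^\circ\to v^\circ$ if $T=II$, and $u^\uparrow\to v^\downarrow$ if $T=IV$.

A *cut* is a set $C$ of gates that meets every directed path from $(AS)^\uparrow$ to $(BS)^\downarrow$, endpoints included. Define
$$\nu_C(v):=(\text{number of gates of }v\text{ in }C)-1(v\in S).$$
This is nonnegative, since $C$ meets the path $s^\uparrow\to s^\circ\to s^\downarrow$ for each $s\in S$.

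THEOREM 3.1. *Let $T\in\{II,IV\}$. For all positive integer weights and every $q\ge2$,*
$$K_T(q;c)=\kappa_T(c)=\min_C\sum_{v\in V}\nu_C(v)c_v, \tag{3.1}$$
*where $C$ ranges over the cuts of $\mathcal N_T$. The supremum defining $K_T(q;c)$ is attained.*

The upper bound is supplied by the following lemma.

LEMMA 3.1. *Let $T\in\{II,IV\}$. For every cut $C$ of $\mathcal N_T$ and every distribution of type $T$,*
$$I(A;B\mid S)\le\sum_{v\in V}\nu_C(v)H(v).$$

PROOF. Let $L$ be the set of $v$ such that a directed path avoiding $C$ leads from $(AS)^\uparrow$ to $v^\uparrow$. Let $R$ be the set of $v$ such that a directed path avoiding $C$ leads from $v^\downarrow$ to $(BS)^\downarrow$. Set
$$U:=A\cup S\cup L\cup\mathrm{pa}(L),\qquad W:=B\cup S\cup R\cup\mathrm{pa}(R).$$
Then $v^\uparrow\in C$ for $v\in U\setminus L$, and $v^\downarrow\in C$ for $v\in W\setminus R$.

For type II let $M:=\{v\mid v^\circ\in C\}$. This set meets every undirected path from $L$ to $R$, including those of length zero. For type IV let $M:=L\cap R$; in this case no line joins $L$ to $R$. In both cases $L\cap R\subseteq M$, and $v^\circ\in C$ for $v\in M$.

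Order the chain components so that all arrows point forward. Fix a component $\tau$ and let $\Pi$ be the union of its predecessors. The subscripts $\tau$ and $-$ will denote intersection with $\tau$ and with $\Pi$. By (C1) and the appropriate version of (C2), $I(L_\tau;R_\tau\mid M_\tau\Pi)=0$. Hence
$$I(L_\tau;R_\tau\mid\Pi)\le H(M_\tau\mid\Pi).$$

By (C1) and (C3b), $H(\sigma\mid Y)=H(\sigma\mid\Pi)$ whenever $\sigma\subseteq\tau$ and $\mathrm{pa}(\sigma)\subseteq Y\subseteq\Pi$. Apply this to the pairs $(L_\tau,U_-)$, $(R_\tau,W_-)$ and $(L_\tau R_\tau,U_-W_-)$ to obtain
$$I(U_-L_\tau;W_-R_\tau)=I(U_-;W_-)+I(L_\tau;R_\tau\mid\Pi).$$
The increment $\Delta_\tau:=I(U_-U_\tau;W_-W_\tau)-I(U_-;W_-)$ therefore satisfies
$$\Delta_\tau\le H(M_\tau\mid\Pi)+H(W_\tau\setminus R\mid W_-R_\tau)+H(U_\tau\setminus L\mid U_-L_\tau). \tag{3.2}$$

Partition $S_\tau$ into
$$S_1:=S_\tau\cap L\cap R,\qquad S_2:=(S_\tau\cap L)\setminus R,\qquad S_3:=S_\tau\setminus L.$$
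These are subsets of $M_\tau$, $W_\tau\setminus R$ and $U_\tau\setminus L$, respectively. Their contributions to the three terms of (3.2) are at most
$$H(S_1\mid S_-),\qquad H(S_2\mid S_-S_1),\qquad H(S_3\mid S_-S_1S_2).$$
Bounding each remaining variable by its own entropy gives
$$\Delta_\tau\le H(S_\tau\mid S_-)+\sum_{v\in\tau}\nu_C(v)H(v).$$
Sum over $\tau$ and use $I(U;W)\ge I(AS;BS)=H(S)+I(A;B\mid S)$. □

PROOF OF THEOREM 3.1. Write the right side of (3.1) as $\mu-c(S)$. By Lemma 3.1 it suffices to construct a distribution attaining this value. Logarithms are to base $q$.

By the integral max-flow min-cut theorem, there are $\mu$ directed paths from $(AS)^\uparrow$ to $(BS)^\downarrow$ that use each gate of $v$ at most $c_v$ times. Each visit of a path to $v$ occupies an interval of the sequence $v^\uparrow,v^\circ,v^\downarrow$. Taking these intervals in order of their first gates, we can assign them to the $c_v$ twins of $v$ so that overlapping intervals receive different twins. This gives $\mu$ disjoint paths in the network of $G^c$. By Lemma 2.1 we may therefore assume that the weights are one and the paths are disjoint.

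First let $T=II$. The $i$-th path corresponds to three paths of $G$, possibly of length zero:

- an undirected path $\gamma_i$ from a vertex $e_i$ to a vertex $f_i$;
- a directed path $\alpha_i$ from $e_i$ to a vertex $t_i\in AS$;
- a directed path $\beta_i$ from $f_i$ to a vertex of $BS$.

The $\alpha_i$ are mutually disjoint, as are the $\gamma_i$ and the $\beta_i$. Among all such systems of $\mu$ triples, choose one whose union $G^*$ has the fewest edges.

Let $\xi_1,\dots,\xi_\mu$ be independent and uniform on $\mathbb Z_q$. Put $\epsilon_v:=\xi_i$ for $v\in\gamma_i$, and $\epsilon_v:=0$ if $v$ lies on no $\gamma_i$. Define
$$X_v:=\epsilon_v+\sum(X_u\mid u\to v\in G^*)\pmod q. \tag{3.3}$$
Errors in different chain components are independent, so (C1) and (C3b) hold. The law of $\epsilon_\tau$ factorizes over the vertices and lines of $\tau$. So does the conditional law of $X_\tau$, which is a translate of it. Thus (C2a) holds.

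CLAIM 3.1. *The only system of disjoint directed paths in $G^*$ that has one path starting on each $\gamma_i$ and has endpoints $\{t_1,\dots,t_\mu\}$ is $(\alpha_i)$.*

PROOF. Let $(\alpha_i')$ be such a system. Replace each $\alpha_i$ by $\alpha_i'$ and shorten $\gamma_i$ to begin where $\alpha_i'$ begins. If some $\alpha_i'$ does not begin at $e_i$, the new system omits a line of $G^*$, contradicting minimality. Hence each $\alpha'_i$ begins at $e_i$.

By minimality again, $(\alpha_i)$ and $(\alpha_i')$ both contain every arrow of $G^*$ outside $\bigcup\beta_i$. The difference of their arrow indicators is therefore supported on the forest $\bigcup\beta_i$. It has zero net flow at each vertex, so it vanishes. The two systems have the same arrows and starting points, and hence coincide. □

By (3.3), $X_{t_j}=\sum_in_{ij}\xi_i$, where $n_{ij}$ counts the directed paths in $G^*$ from vertices of $\gamma_i$ to $t_j$. Expand $\det(n_{ij})$ multilinearly in its rows and apply the Lindström–Gessel–Viennot lemma. Claim 3.1 gives $\det(n_{ij})=\pm1$, so $X_{AS}$ determines $\xi$. By symmetry, so does $X_{BS}$. Therefore
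$$I(A;B\mid S)\ge H(\xi\mid S)\ge\mu-|S|.$$

Now let $T=IV$. Replace each line $u-v$ by two new common parents of $u$ and $v$, one for each of the arcs $u^\uparrow\to v^\downarrow$ and $v^\uparrow\to u^\downarrow$. The $\mu$ disjoint paths lift to the network of the resulting ADG. Apply the preceding construction there and absorb the new variables into the errors of their children. Errors on disjoint sets not joined by a line are then independent. Hence $X_V$ satisfies (C1), (C2b) and (C3b), and again $I(A;B\mid S)\ge\mu-|S|$. □

Call $\lambda\in[0,\infty)^V$ *valid for type $T$* if $I(A;B\mid S)\le\sum\lambda_vH(v)$ for every distribution of type $T$.

COROLLARY 3.1. *For $T\in\{II,IV\}$, a vector $\lambda\ge0$ is valid if and only if it dominates a convex combination of the vectors $\nu_C$.*

PROOF. Sufficiency is Lemma 3.1. If $\lambda$ dominates no such combination, a separating hyperplane gives $c\ge0$ with $\lambda\cdot c<\min_C\nu_C\cdot c$. After perturbing and scaling, $c$ has positive integer entries. The distribution attaining (3.1) then shows that $\lambda$ is not valid. □

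REMARK 3.1. For unit weights, (3.1) can be computed in time $O((\kappa_T+1)(|V|+|E|))$ by augmenting the paths $s^\uparrow\to s^\circ\to s^\downarrow$, $s\in S$. By the trek separation theorem, $\kappa_{II}$ is then also the generic rank of the partial covariance matrix of $X_A$ and $X_B$ given $X_S$ in the Gaussian AMP model. By [LPM], it vanishes exactly when $S$ p-separates $A$ and $B$. □

**4. Universality of capacity for types I and III.** Let $[n]:=\{1,\dots,n\}$. A function $h$ on the subsets of $[n]$ is *almost entropic* if it is a limit of functions $I\mapsto H(\xi_I)$, where $\xi_1,\dots,\xi_n$ are finite-valued random variables. These functions form a closed convex cone $\bar\Gamma_n^*$.

THEOREM 4.1. *Let $h$ be a nondecreasing integer-valued function on the subsets of $[n]$, with $h(\emptyset)=0<h([n])$. One can compute a CG $G_h$, sets $A,B$, positive integer weights $c(h)$ and an integer $k(h)$ such that, for $S=\emptyset$ and $T\in\{I,III\}$,*
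$$\kappa_T(c(h))\le k(h),\quad\text{with equality if and only if }h\in\bar\Gamma_n^*.$$
*The graph has three chain components, all chordal. For strictly increasing $h$, the graph and the sets $A,B$ depend only on $n$, while $c(h)$ and $k(h)$ are linear in $h$.*

Three lemmas are needed. The first puts membership in $\bar\Gamma_n^*$ into a form that a graph can test.

DEFINITION 4.1. *A **scheme** consists of:*

- *a finite set $J$ with positive integer weights $c_j$, and an integer $\rho$ with $0<\rho<c(J)$;*
- *a nonempty family of **bases** $D\subseteq J$, each with $c(D)=\rho$;*
- *a set of **rules** $(D,j)$, where $j\in J$ and $D$ is contained in a basis. Every pair $(D,j)$ with $D$ a basis is a rule.*

*A **solution** is an almost entropic function $g$ on the subsets of $J$ such that $g(\{j\})\le c_j$ for all $j$, $g(D)=\rho$ for all bases, and $g(D\cup\{j\})=g(D)$ for all rules.*

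*A **$q$-code** is a nonempty set $\mathcal K\subseteq\prod_j\mathbb Z_{q^{c_j}}$ on which, for every rule $(D,j)$, the coordinates in $D$ determine coordinate $j$.*

Since a basis determines the whole word, $|\mathcal K|\le q^\rho$.

LEMMA 4.1. *From $h$ as in Theorem 4.1 one can compute a scheme with $\rho=h([n])$ such that:*

*(a) if the scheme has a solution, then $h\in\bar\Gamma_n^*$;*

*(b) if $h\in\bar\Gamma_n^*$, then there are $q$-codes with $\log_q|\mathcal K|\to\rho$ along some sequence $q\to\infty$.*

*For strictly increasing $h$, the set $J$, the bases and the rules depend only on $n$, and the weights are linear in $h$.*

PROOF. For each nonempty $I\subseteq[n]$, fix an ordering of $[n]$ in which $I$ comes first. Let $I(i)$ be the set of predecessors of $i$ in this ordering. Introduce a symbol $x_I$ of weight $h(I)$ and, for $i\in[n]$, a symbol $y_{I,i}$ of weight $h(I(i)\cup\{i\})-h(I(i))$. Write $x_i:=x_{\{i\}}$. The bases are the sets
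$$\{y_{I,i}\mid i\in[n]\}\qquad\text{and}\qquad\{x_I\}\cup\{y_{I,i}\mid i\notin I\}.$$
Besides the compulsory rules, impose $(\{x_I\},x_i)$ for $i\in I$, and $(\{x_i\},y_{I,i})$ for all $I$ and $i$.

Symbols of weight zero are regarded as constants and omitted from the scheme. There are none if $h$ is strictly increasing. Note that $c(J)\ge2\rho$.

(a) A basis has $g$-value equal to its weight. By subadditivity, so has each of its subsets. The rules now give
$$h(I)=g(\{y_{I,i}\mid i\in I\})\le g(\{x_i\mid i\in I\})\le g(\{x_I\})\le h(I).$$
Thus $h$ is a restriction of $g$.

(b) We use type classes and random binning; cf. Chan and Yeung (2002), Slepian and Wolf (1973). Fix $\varepsilon>0$. Choose $\xi$ with rational probabilities such that $|H(\xi_I)-h(I)|<\varepsilon$ for all $I$, in bits. Let $\ell$ be a large multiple of the common denominator and put $q:=2^\ell$.

Let $\Theta$ be the set of samples of size $\ell$ whose empirical distribution is the law of $\xi$, and let $\Theta_I$ be its projection on the variables in $I$. By Stirling's formula,
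$$q^{h(I)-\varepsilon}\le|\Theta_I|\le q^{h(I)+\varepsilon}.$$
By permutation symmetry, all points of $\Theta_{I(i)}$ have equally many extensions in $\Theta_{I(i)\cup\{i\}}$. This number is at most $q^{d+2\varepsilon}$, where $d$ is the weight of $y_{I,i}$.

Let $\eta_{I,i}$ be a uniformly random map from $\Theta_{\{i\}}$ to a set of size $\lceil q^{d+3\varepsilon}\rceil$. To $s\in\Theta$ assign the word with coordinates $x_I:=s_I$ and $y_{I,i}:=\eta_{I,i}(s_i)$. Call $s$ *good* if, for all $I$ and $i$, no other extension of $s_{I(i)}$ in $\Theta_{I(i)\cup\{i\}}$ gives the same value of $\eta_{I,i}$.

A given $s$ fails to be good with probability at most $n2^nq^{-\varepsilon}$. For large $\ell$ we can therefore fix the maps so that at least half of $\Theta$ is good. Either kind of basis determines a good $s$, one variable at a time. The other rules hold by construction.

Split the range of each symbol $j$, including those of weight zero, into at most $\lceil q^{3\varepsilon}\rceil$ blocks of size at most $q^{c_j}$. Retain the good words lying in the most frequent combination of blocks. After relabeling, they form a $q$-code of size at least $q^{\rho-O(\varepsilon)}$, where the constant depends only on $n$. Now let $\varepsilon\to0$. □

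We next associate a CG with a scheme. For each $j\in J$, list the left sides of the rules $(D,j)$, **each one twice**, as $D_{j1},\dots,D_{jT_j}$. Set
$$N:=\sum_jT_jc_j,\qquad k:=2N+c(J).$$

The graph has a *core*, in which every two vertices are joined by a line. The core consists of a vertex $z$ of weight $c(J)-\rho$ and vertices $m_{jt}$ of weight $c_j$, for $j\in J$ and $0\le t\le T_j$. Write $u_j:=m_{j0}$ and $w_j:=m_{jT_j}$. The remaining vertices and edges are given in Table 2, where $1\le t\le T_j$.

*Table 2: The vertices outside the core.*

| Vertex | Weight | Parent | Neighbors |
|---|---|---|---|
| $p$ | $N$ | none | none |
| $r$ | $N$ | none | none |
| $b_{jt}$ | $c_j$ | $p$ | $m_{j,t-1}$ and $m_{jt}$ |
| $a_{jt}$ | $c_j$ | $r$ | $m_{jt}$, $z$, and $u_i$ for $i\in D_{jt}$ |

Let $a,b,u,w$ denote the sets of all $a_{jt},b_{jt},u_j,w_j$, and put
$$A:=\{r\}\cup a\cup u,\qquad B:=\{p\}\cup b\cup w.$$
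The chain components are $\{p\}$, $\{r\}$ and one further set $\tau$. The last is the union of a complete set and a set of mutually nonadjacent vertices, so it is chordal.

The idea is as follows. To share $k$ units of information, $A$ and $B$ must exchange $p$ and $r$, as in Example 2.1, and must also share $u$. The vertices $b_{jt}$ then force each $m_{jt}$ to be a masked copy of $u_j$. The vertex $a_{jt}$ must recover the mask, which it can do only if the corresponding rule holds.

LEMMA 4.2. *Consider distributions on this graph that satisfy (C1) and (C3a). Suppose that each satisfies $H(v)\le c_v$ for all $v$, in a base of logarithms that may depend on the distribution. Then $I(A;B)\le k$. If $I(A;B)\to k$ along a sequence of such distributions, the scheme has a solution.*

PROOF. Condition (C1) gives $p\perp\!\!\!\perp r$. Condition (C3a) gives
$$\tau\setminus b\perp\!\!\!\perp p\mid rb,\qquad \tau\setminus a\perp\!\!\!\perp r\mid pa, \tag{4.1}$$
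$$a_{jt}\perp\!\!\!\perp p\mid r\,\mathrm{nb}(a_{jt}),\qquad b_{jt}\perp\!\!\!\perp r\mid p\,\mathrm{nb}(b_{jt}). \tag{4.2}$$
Write $f(Y):=H(Y\mid pr)$ and $f(Y\mid Y'):=H(Y\mid Y'pr)$. By the chain rule,
$$I(A;B)=I(au;p\mid r)+I(bw;r\mid p)+I(au;bw\mid pr).$$
Using (4.1) for the first two terms, we have
$$\begin{aligned}
I(au;p\mid r)&\le I(b;p\mid r)\le N-f(b),\\
I(bw;r\mid p)&\le I(a;r\mid p)\le N-f(a),\\
I(au;bw\mid pr)&\le\min\{f(a)+f(u),\ f(b)+f(w)\}.
\end{aligned} \tag{4.3}$$
Since $f(u),f(w)\le c(J)$, it follows that $I(A;B)\le k$.

Now suppose that $I(A;B)\to k$. The entropy vectors are bounded, so we may pass to a convergent subsequence. From here on $H$, $I$ and $f$ denote the limits. They obey the chain rule, the basic inequalities and the CIs above. The words "determines" and "independent" refer to the corresponding entropy identities.

Equality in the bound obtained from (4.3) requires
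$$f(a)=f(b)=0,\qquad f(u)=f(w)=c(J), \tag{4.4}$$
and $I(au;p\mid r)=I(bw;r\mid p)=N$. Hence $H(au\mid r)=H(bw\mid p)=N+c(J)$. Consequently the $a_{jt}$ are independent given $r$, the $b_{jt}$ are independent given $p$, and each has conditional entropy $c_j$. By (4.2) and (4.4),
$$H(a_{jt}\mid r\,\mathrm{nb}(a_{jt}))=0,\qquad H(b_{jt}\mid p\,\mathrm{nb}(b_{jt}))=0. \tag{4.5}$$

CLAIM 4.1. *$f(u_j\mid m_{jt})=0$ for all $j$ and $t$.*

PROOF. Fix $j$ and suppress it from the subscripts of $m$ and $b$. By (4.4), $H(m_0\mid bp)\ge f(m_0)=c_j$. Thus $m_0,b_1,\dots,b_{T_j}$ are independent given $p$. We show by induction on $t\ge1$ that
$$H(m_t\mid m_{t-1}b_tp)=0.$$
If this holds for smaller indices, then $m_0,b_1,\dots,b_{t-1},p$ determine $m_{t-1}$. Hence $H(b_t\mid m_{t-1}p)=c_j$. By (4.5),
$$H(m_t\mid m_{t-1}b_tp)=H(m_t\mid m_{t-1}p)-H(b_t\mid m_{t-1}p)\le0,$$
as required.

Since $f(b)=0$, it follows that $f(m_t\mid m_{t-1})=0$ for every $t\ge1$. Therefore
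$$c_j=f(w_j)\le f(m_t)\le f(m_0m_t)=f(m_0)=c_j,$$
which proves the claim. □

CLAIM 4.2. *Let $D\subseteq J$ and $Y:=\{z\}\cup u_D$. If $F$ is a set of pairs $(j,t)$ with $D_{jt}=D$, then*
$$f(m_F\mid Y)\le I(a_F;Y\mid r).$$

PROOF. By (4.4) and (4.5),
$$f(m_F\mid Y)\le H(m_F\mid Ya_Fr)=H(m_F\mid Yr)-H(a_F\mid Yr).$$
Moreover $H(m_F\mid Yr)\le\sum_{(j,t)\in F}c_j=H(a_F\mid r)$. □

Let $D$ be a basis. Then $Y:=\{z\}\cup u_D$ has weight $c(J)$. Put $\delta:=c(J)-f(Y)\ge0$. Since $p$ and $r$ determine $a$,
$$I(a;Y\mid r)\le I(p;Y\mid r)\le\delta. \tag{4.6}$$
Every rule was listed twice. There are therefore disjoint sets $F_1,F_2$, each consisting of one pair $(j,t)$ with $D_{jt}=D$ for every $j\in J$. By the two claims, for $i=1,2$,
$$I(a_{F_i};Y\mid r)\ge f(m_{F_i}\mid Y)\ge f(u\mid Y)\ge f(u)-f(Y)=\delta.$$
As $a_{F_1}$ and $a_{F_2}$ are independent given $r$,
$$2\delta\le I(a_{F_1};Y\mid r)+I(a_{F_2};Y\mid r)\le I(a;Y\mid r)\le\delta.$$
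Thus $\delta=0$.

Next let $(D',j)$ be any rule. Choose a basis $D\supseteq D'$ and an index $t$ with $D_{jt}=D'$. The two claims and (4.6) yield
$$f(u_j\mid zu_{D'})\le f(m_{jt}\mid zu_{D'})\le I(a_{jt};zu_{D'}\mid r)\le I(a;zu_D\mid r)=0.$$

Define $g(D):=f(u_D\mid z)$ for $D\subseteq J$. This function is almost entropic, being a limit of conditional entropy functions. It satisfies all the rules, and $g(\{j\})\le c_j$. For a basis $D$, $g(D)=c(J)-f(z)\ge\rho$, while $g(D)\le c(D)=\rho$. So $g$ is a solution. □

LEMMA 4.3. *Let $q\ge4$ and let $\mathcal K$ be a $q$-code. There is a distribution on the graph, of both type I and type III, in which each $X_v$ has at most $q^{c_v}$ states and*
$$I(A;B)/\log q\ge k-(\rho-\log_q|\mathcal K|)-O(1/\log q).$$
*The implied constant depends only on the scheme.*

PROOF. Put $q_j:=q^{c_j}$, $\Omega:=\prod_j\mathbb Z_{q_j}$ and $Z:=q^{c(J)-\rho}$. Then $x:=Z|\mathcal K|/|\Omega|\le1$.

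We cover a large part of $\Omega$ by translates of the code; cf. Alon *et al* (2008). A given point lies in at least one of $Z$ independent uniform translates of $\mathcal K$ with probability at least $1-e^{-x}\ge x/2$. Fix $Z$ translates whose union $\Lambda$ has at least $Z|\mathcal K|/2$ points. For $u\in\Lambda$, let $\zeta(u)$ be the index of the first translate containing $u$. Each translate is a code, so there are functions $d_{jt}$ with
$$d_{jt}(\zeta(u),u_{D_{jt}})=u_j\qquad\text{for all }u\in\Lambda.$$

Let $Q_j:=\lfloor q_j/4\rfloor$. Take $p\equiv(p_{jt})$ and $r\equiv(r_{jt})$ with all coordinates independent, $p_{jt}$ and $r_{jt}$ being uniform on $\{0,\dots,Q_j-1\}$. Independently, take $u$ uniform on $\Lambda$. With the convention $a_{j0}:=0$, define
$$\begin{aligned}
a_{jt}&:=p_{jt}+r_{jt},&\qquad b_{jt}&:=a_{jt}-a_{j,t-1},\\
m_{jt}&:=u_j+a_{jt}\pmod{q_j},& z&:=\zeta(u).
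\end{aligned} \tag{4.7}$$
The state spaces of $a_{jt}$ and $b_{jt}$ are the integer intervals $[0,2Q_j-2]$ and $[2-2Q_j,2Q_j-2]$. All the bounds on numbers of states are met.

From $A$ we recover $p=a-r$ and $u$. From $B$ we recover $a$ by summing the $b_{jt}$, then $r=a-p$, and then $u_j\equiv w_j-a_{jT_j}$. In base $q$, therefore,
$$I(A;B)\ge H(p,r,u)=2\sum_jT_j\log_qQ_j+\log_q|\Lambda|.$$
This is the asserted bound. It remains to verify the Markov properties.

For an arbitrary configuration on $\tau$, let $\omega$ count how many of the following constraints fail:

- $u\in\Lambda$ and $z=\zeta(u)$;
- $a_{jt}\equiv m_{jt}-d_{jt}(z,u_{D_{jt}})\pmod{q_j}$, one constraint for each $(j,t)$;
- $b_{jt}\equiv m_{jt}-m_{j,t-1}\pmod{q_j}$, one constraint for each $(j,t)$.

Each constraint involves a complete subset of $\tau$. Keep the law of $(p,r)$, and give $\tau$ the strictly positive conditional law proportional to
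$$\exp\Big\{-\theta'\omega-\theta\sum_{j,t}(a_{jt}-r_{jt})^2+2\theta\sum_{j,t}b_{jt}\sum_{s\ge t}p_{js}\Big\}. \tag{4.8}$$
Here $r$ interacts only with its children, one at a time, and likewise $p$. The normalizing constant depends only on $(p,r)$. The joint law thus factorizes over the graph obtained by converting arrows to lines and joining $p$ to $r$. This gives (C2a) and (C3a), and (C1) holds because $p\perp\!\!\!\perp r$.

Let $\theta'\to\infty$. The configurations with $\omega=0$ correspond bijectively to pairs consisting of $u\in\Lambda$ and an arbitrary value of $a$. On them, $m_{jt}\equiv u_j+a_{jt}$ and $b_{jt}\equiv a_{jt}-a_{j,t-1}$. The last congruence is an equality, since both sides lie in an interval of fewer than $q_j$ integers. Consequently
$$\sum_tb_{jt}\sum_{s\ge t}p_{js}=\sum_sp_{js}a_{js}.$$
Up to a function of $(p,r)$, the exponent in (4.8) becomes
$$-\theta\sum_{j,t}(a_{jt}-p_{jt}-r_{jt})^2.$$
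Letting $\theta\to\infty$ yields the distribution (4.7). On a finite space CIs are preserved under limits, so (4.7) is of type I.

Finally, of two disjoint subsets of $\tau$ not joined by a line, at least one misses the core. Under (4.7) that subset is a function of $(p,r)$. Hence (C2b) holds, and the distribution is also of type III. □

PROOF OF THEOREM 4.1. Let $G_h$ be the graph of the scheme from Lemma 4.1, and let $k(h):=k$. Types I and III both include (C1) and (C3a), so Lemma 4.2 gives $\kappa_T\le k$. If equality holds, the scheme has a solution, and $h\in\bar\Gamma_n^*$ by Lemma 4.1(a). Conversely, if $h\in\bar\Gamma_n^*$, then Lemmas 4.1(b) and 4.3 give $\kappa_T\ge k$. The remaining assertions are immediate from the construction. □

REMARK 4.1. The CIs used in Lemma 4.2 also follow from the LWF moralization criterion of Frydenberg (1990). The distributions (4.8) are positive and factorize, so they satisfy that criterion. By continuity of entropy, the type I case of Theorem 4.1 therefore holds for the LWF global Markov property as well, with or without strict positivity. For type III our proof uses distributions with zeros. □

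**5. Undecidability and the absence of a finite criterion.** We use two known results about $\bar\Gamma_n^*$.

- Yashfe (2025): no algorithm decides, given $n$ and an integer-valued function $h$ on the subsets of $[n]$, whether $h\in\bar\Gamma_n^*$.
- Matúš (2007): the cone $\bar\Gamma_4^*$ is not polyhedral.

THEOREM 5.1. *Let $T\in\{I,III\}$. No algorithm decides, given a CG with unit weights, sets $A,B$ and an integer $k$, whether the capacity of $(A,B,\emptyset)$ equals $k$. This remains true when the graph has three chain components, all chordal, and the capacity is known to be at most $k$.*

PROOF. The zero function is almost entropic. A function that is not nondecreasing, or has $h(\emptyset)\ne0$, is not. For any other integer-valued $h$, apply Theorem 4.1 and remove the weights by Lemma 2.1. Adding twins preserves chordality and the number of chain components. An algorithm for the stated problem would thus decide membership in $\bar\Gamma_n^*$. □

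The next theorem does not use Yashfe's result. It shows that Theorem 3.1 and Corollary 3.1 have no analogue for types I and III, however cuts are defined.

THEOREM 5.2. *There is a CG, with sets $A,B$ and $S=\emptyset$, such that for $T\in\{I,III\}$:*

*(a) the capacity $\kappa_T(c)$ is not a minimum of finitely many linear functions of the weights;*

*(b) there is no finite set of valid vectors such that every valid $\lambda$ dominates a convex combination of them.*

PROOF. Take the graph of Theorem 4.1 for $n=4$ and strictly increasing $h$.

(a) Suppose that $\kappa_T(c)=\min_{i\le s}\lambda^i\cdot c$ for all positive integer weights. Let $\Delta$ be the polyhedral cone of nondecreasing $h$ with $h(\emptyset)=0$ and $\lambda^i\cdot c(h)\ge k(h)$ for all $i$. By Theorem 4.1 and scaling, $\Delta$ and $\bar\Gamma_4^*$ have the same strictly increasing rational points.

The cone $\bar\Gamma_4^*$ has nonempty interior in $\mathbb R^{15}$. Indeed, it contains the fifteen linearly independent functions $I\mapsto1(I\cap I'\ne\emptyset)$, $\emptyset\ne I'\subseteq[4]$, each obtained from one shared bit. Interior points of either cone are strictly increasing. Hence $\bar\Gamma_4^*\subseteq\Delta$, so $\Delta$ has nonempty interior too, and the reverse inclusion follows in the same way. This contradicts Matúš's theorem.

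(b) For real $c>0$, let $\kappa^*(c)$ be the supremum of $I(A;B)/t$ over all $t>0$ and all distributions of type $T$ with $H(v)\le tc_v$ for every $v$. Clearly $\kappa^*\ge\kappa_T$ at integer weights. Lemma 4.2 assumes only entropy bounds, so Theorem 4.1 holds with $\kappa^*$ in place of $\kappa_T$. Therefore so does part (a).

The function $\kappa^*$ is finite, nonnegative and positively homogeneous. It is superadditive, because a product of independent copies of type $T$ distributions is again of type $T$. Hence it is concave. A supergradient $\lambda$ at $c$ satisfies $\lambda\cdot c=\kappa^*(c)$, and $\lambda\cdot c'\ge\kappa^*(c')$ for all $c'>0$. In particular $\lambda$ is nonnegative and valid. Thus $\kappa^*(c)$ is the minimum of $\lambda\cdot c$ over valid $\lambda$. A finite set as in (b) would make $\kappa^*$ a minimum of finitely many linear functions, a contradiction. □

REMARK 5.1. Theorem 5.1 concerns the exact value of a limit. For fixed $q$, the quantity $K_T(q;c)$ is a maximum over a compact semialgebraic set and can be approximated to any accuracy. We do not determine whether $\kappa_I$ and $\kappa_{III}$ can be so approximated. □

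**Appendix. Terminology and standard facts.** A CG is a simple graph with lines and arrows and no semi-directed cycle. Its *chain components* are the connected components that remain when the arrows are deleted. They form an ADG $\mathcal D$, in which $\tau'\to\tau$ if some arrow leads from $\tau'$ to $\tau$. The union of the parents of $\tau$ in $\mathcal D$ is $\mathrm{pa}_{\mathcal D}(\tau)$, and the union of its nondescendants other than $\tau$ is $\mathrm{nd}_{\mathcal D}(\tau)$.

For $\sigma\subseteq V$, $\mathrm{pa}(\sigma)$ is the set of vertices with an arrow into $\sigma$, and $\mathrm{nb}(\sigma)$ is the set of vertices outside $\sigma$ joined to it by a line. A distribution that factorizes over the complete sets of an undirected graph satisfies the global Markov property for that graph, whether or not it is positive; cf. Lauritzen (1996).

We use the following form of the lemma of Lindström (1973) and Gessel and Viennot (1985). In an ADG, consider the square matrix whose $(i,j)$ entry counts the directed paths from $s_i$ to $t_j$. Its determinant is the signed number of systems of vertex-disjoint directed paths from the $s_i$ to the $t_j$.

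Shannon entropy is denoted by $H$, and $I(Y;Y'\mid Z):=H(Y\mid Z)-H(Y\mid Y'Z)$. If $Y_1\perp\!\!\!\perp Y_2\mid Z$, the chain rule gives
$$I(Y_1;Y\mid Z)+I(Y_2;Y\mid Z)\le I(Y_1Y_2;Y\mid Z).$$
Zhang and Yeung (1997) showed that $\bar\Gamma_n^*$ is a convex cone. In particular it does not depend on the base of logarithms. It also contains every conditional entropy function $I\mapsto H(\xi_I\mid Z)$, since this is an average of entropy functions.
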